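# Learning-Augmented Online Portfolio Selection: Exact Smoothness under a Geometric-Mean Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much wealth a safe investor must lose to inaccurate predictions. The market is frictionless and long-only, with $m$ assets, and wealth may never fall below their geometric mean (GM). Zhang, Zhao and Zomaya found the largest wealth attainable under this floor when one-step predictions are exact. We determine the minimax factor by which that wealth is missed, over unbounded horizons, when the $\ell_\infty$ errors in centered log-returns sum to at most $E$. For even $m$, the factor is the root $R\ge1$ of $R+(m-1)R^{-1/(m-1)}=m\cosh 2E$, and an explicit variant covers odd $m$. The lower bound holds for every GM-robust policy, even one that knows $E$ and the horizon. One parameter-free policy attains it for all $E$ at once. Lastly, we compute the exact factor of their greedy policy and show that it is strictly larger whenever $m\ge3$ and $E>0$. For even $m$, its exponential rate in $E$ is $1+\sqrt{m-1}$, while the optimal rate is $2$.

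## 1 Introduction

In online portfolio selection (OPS), an investor divides wealth among $m$ assets in each period before their returns are known. In the learning-augmented version, the investor first sees a prediction of those returns. Zhang, Zhao and Zomaya [1] require wealth to stay above the geometric mean of the assets whatever the predictions are. They prove that in frictionless markets a greedy policy, MOP, earns at least as much as every other such policy when predictions are exact. We call this wealth the *envelope*. Their result cannot be improved at zero error, which leaves the following question:

*How much of the envelope can a safe investor keep when predictions are inexact?*

The floor makes errors propagate. An investor can bet only the surplus accumulated above it. A mistake therefore reduces both current wealth and the size of later bets, including bets on correct predictions.

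**Related work.** GM appears as a wealth guarantee in Cover's universal portfolio [3]. Zhang et al. [2] combined this guarantee with a $1/m$ fraction of the offline optimum under perfect ranking advice. The closest work is [1], which has two smoothness statements. Its Lemma 3.6 bounds the loss in one period with the safe set held fixed. Its Theorem A.7 writes the total loss as a product whose factors include the effect of earlier mistakes. Neither bounds the total loss in terms of prediction errors alone. MohammadpourAzari et al. [4] treat untrusted portfolio predictions through horizon-dependent regret bounds.

In other online problems, smoothness can conflict with optimal consistency. Angelopoulos et al. [5] show this for one-way trading and introduce error-dependent performance profiles. Benomar and Perchet [6] study such tradeoffs for search and ski rental. In our setting, a single profile turns out to be optimal at every error level.

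Three of our ingredients have precedents. The first step of Appendix A.2 is an equal-variable inequality of the kind developed by Cîrtoaje [7]; see also Rodin [8]. Scaling a risky position by the surplus above a floor is the idea behind portfolio insurance [9]. Proving lower bounds with fair random outcomes is standard in online learning [10].

**Contribution.** We work in the frictionless model of [1] and measure total error $E$ as in Definition 2.3. We find the exact minimax loss factor $R_m(E)$ for every $m\ge2$ and $E\ge0$ (Theorem 3.5). With absolute implied constants,
$$R_m(E)=\Theta(1+m\sinh^2E).$$
Without the floor, following the predictions loses at most a factor $e^{2E}$. With it, total error of order $1/\sqrt m$ can cost every policy a constant factor. Total error of order one can cost a factor of order $m$.

The matching policy simulates an investor whose past predictions were all exact, and holds a reduced copy of that investor's next position. The main tool is a shrinking lemma, which shows that the copy never falls further behind on a suitable scale, whatever the return.

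We also determine the exact loss factor of MOP (Theorem 4.1). For every $m\ge3$ there are inputs on which MOP earns exactly GM, while our policy earns more by a factor exponential in $E$.

## 2 Preliminary

**Why the envelope?** The offline optimum is out of reach for a safe investor even with exact predictions. Comparing with the envelope isolates the loss caused by prediction error. It is also the comparator used for smoothness in [1].

**Portfolio basics.** Fix $m\ge2$. Products, quotients, exponentials and logarithms of vectors are coordinatewise. Write
$$\langle v\rangle=\frac1m\sum_{j=1}^m v_j,\qquad G(v)=\prod_{j=1}^m v_j^{1/m},\qquad \tilde v=\frac{v}{G(v)}.$$
In period $i=1,\dots,n$, a policy sees a prediction $y(i)\in\mathbb R^m_{>0}$, chooses a portfolio $b(i)$ in the simplex, and then sees the return $x(i)\in\mathbb R^m_{>0}$. Policies may know $n$. The policy's wealth and the floor are
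$$S_n=\prod_{i=1}^n b(i)\cdot x(i),\qquad S_n^{\rm GM}=\prod_{i=1}^n G(x(i)).$$
We use the relative wealth $W_i=S_i/S_i^{\rm GM}$ and the *position* $h(i)=mW_{i-1}b(i)$. Thus $W_0=1$, $\langle h(i)\rangle=W_{i-1}$ and $W_i=\langle h(i)\tilde x(i)\rangle$.

**Definition 2.1 (Robustness).** A policy is *GM-robust* if $S_n\ge S_n^{\rm GM}$ for all horizons, returns and predictions.

By [1, Lemma 3.3], a policy is GM-robust exactly when it always chooses $h(i)\in H(W_{i-1})$, where
$$H(W)=\{h\in\mathbb R^m_{>0}:\langle h\rangle=W,\ G(h)\ge1\},\qquad W\ge1.$$
Indeed, $\inf_x\langle h\tilde x\rangle=G(h)$ by AM–GM, and all-one returns preserve any violation until the horizon. Note that $H(1)=\{\mathbf 1\}$. The policy MOP chooses a maximizer of $\langle h\,y(i)\rangle$ over $H(W_{i-1})$.

**Definition 2.2 (Envelope).** The envelope is $S_n^*=W_n^*S_n^{\rm GM}$, where
$$W_0^*=1,\qquad W_i^*=\max_{g\in H(W_{i-1}^*)}\langle g\,\tilde x(i)\rangle .$$

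This is the wealth of MOP under exact predictions. Every GM-robust policy has $W_i\le W_i^*$, by induction, because scaling up a safe position keeps it safe. The sequence $W_i^*$ is nondecreasing, because the uniform position is always available.

**Definition 2.3 (Prediction error).** The error in period $i$ is
$$\epsilon_i=\|\log\tilde y(i)-\log\tilde x(i)\|_\infty .$$

This is the largest error in an asset's log-return relative to the market average. Proposition 3.8 treats other norms.

**Definition 2.4 (Smoothness).** The *loss factor* of a policy $A$ is
$$\mathcal R_A(E)=\sup\Big\{\frac{S_n^*}{S_n^A}\ :\ n\ge1,\ \sum_{i=1}^n\epsilon_i\le E\Big\}.$$

## 3 Optimal smoothness under GM-robustness

We first need a scale on which past losses do not grow. For $\tau\in\mathbb R$, define the *spike* and its mean by
$$s(\tau)=\big(e^\tau,e^{-\tau/(m-1)},\dots,e^{-\tau/(m-1)}\big),\qquad M(\tau)=\langle s(\tau)\rangle .$$
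These vectors also underlie the consistency bound in [1]. They satisfy $G(s(\tau))=1$ and $s(\tau)s(c)=s(\tau+c)$. The function $M$ increases from $1$ to $\infty$ on $[0,\infty)$. Let $L$ be its inverse there, and call $L(W)$ the *level* of $W$.

**Lemma 3.1 (A.1).** *Let $0\le\tau\le\tau^*$ and $c\ge0$. Every $h\in H(M(\tau))$ has $\max_jh_j\le e^\tau$, and*
$$\max_{h\in H(M(\tau))}\langle h\,s(c)\rangle=M(\tau+c).$$
*Moreover, $M(\tau^*+c)/M(\tau+c)$ is at most $e^{\tau^*-\tau}$ and tends to this value as $c\to\infty$.*

So a gap in levels bounds the log-ratio of two wealths, and correctly predicted spikes can turn the whole gap into an actual loss. The next lemma shows that a poorer investor can copy a richer one without letting the gap grow.

**Lemma 3.2 (Shrinking, A.2).** *Let $0\le\tau<\tau^*$ and $g\in H(M(\tau^*))$. Put*
$$h=M(\tau)\mathbf 1+\frac{M'(\tau)}{M'(\tau^*)}\big(g-M(\tau^*)\mathbf 1\big).\tag{1}$$
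*Then $h\in H(M(\tau))$, and for every $x\in\mathbb R^m_{>0}$,*
$$L(\langle h\tilde x\rangle)\ge L(\langle g\tilde x\rangle)-(\tau^*-\tau).$$

When $\tau=\tau^*$, the same conclusions hold with $h=g$.

We next measure how quickly an error can change a level. For $\tau>0$, define
$$V(\tau)=\max\{\langle hv\rangle:h\in H(M(\tau)),\ \langle v\rangle=0,\ \|v\|_\infty\le1\},\qquad \gamma(\tau)=\frac{V(\tau)}{M'(\tau)},$$
$$Z(\tau)=\int_0^\tau\frac{dt}{\gamma(t)},\qquad T=Z^{-1}.$$
These functions are explicit. Let $\nu=0$ for even $m$ and $\nu=1/m$ for odd $m$. Define $C_m$ on $[0,\infty)$ by
$$C_m\big(r+\nu(r-\tanh r)\big)=(\cosh r)^{1+\nu}\,(1-\nu\tanh^2r),\qquad r\ge0.\tag{2}$$
For even $m$, this says $C_m=\cosh$.

**Lemma 3.3 (A.3).** *The function $\gamma$ extends to a continuous nonincreasing function on $[0,\infty)$, with*
$$\gamma_0:=\gamma(0)=\sqrt{(1-\nu)(m-1)},\qquad \lim_{\tau\to\infty}\gamma(\tau)=1.$$
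*It is strictly decreasing if $m\ge3$. The function $T$ is increasing, concave and $\gamma_0$-Lipschitz, and $M\circ T=C_m$.*

**Lemma 3.4 (A.4).** *For positive vectors $h,x,y$ with $G(h)\ge1$,*
$$\big|Z(L(\langle h\tilde x\rangle))-Z(L(\langle h\tilde y\rangle))\big|\le\|\log\tilde x-\log\tilde y\|_\infty .$$

The envelope $W_{i-1}^*$ depends only on past returns, so an online policy can compute it. Our *smoothness-optimal portfolio*, SOP, optimizes over the envelope's safe set and then shrinks the result.

**Algorithm 1: SOP**

Initialize $W=W^*=1$. In each period $i$:

1. Set $\tau=L(W)$ and $\tau^*=L(W^*)$.
2. Receive $y(i)$ and choose $g\in H(W^*)$ maximizing $\langle g\,y(i)\rangle$.
3. Set $h=g$ if $\tau=\tau^*$. Otherwise define $h$ by (1).
4. Invest with weights $b(i)=h/(mW)$.
5. Receive $x(i)$. Update $W\leftarrow\langle h\tilde x(i)\rangle$, and update $W^*$ by Definition 2.2.

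Each of the two optimizations reduces to one scalar equation [1, Lemma A.5]. The policy uses neither $E$ nor $n$.

**Theorem 3.5 (A.5).** *For $m\ge2$ and $E\ge0$, let $R_m(E)=e^{T(2E)}$. Equivalently, $R_m(E)$ is the unique root $R\ge1$ of*
$$R+(m-1)R^{-1/(m-1)}=m\,C_m(2E).\tag{3}$$

1. ***Robustness.*** *SOP is GM-robust.*
2. ***Smoothness.*** *$\mathcal R_{\rm SOP}(E)\le R_m(E)$ for every $E\ge0$.*
3. ***Lower bound.*** *Every GM-robust policy $A$ has $\mathcal R_A(E)\ge R_m(E)$, even if it is designed for this $E$. The inputs that witness the bound can have all returns and predictions in any fixed neighborhood of $\mathbf 1$.*

The lower bound uses a market that drifts slowly in one direction and occasionally reverses. The predictions report the drift and miss the reversals. The market is asymptotically fair, so the investor gains almost nothing in expectation. The envelope gains from both the drift and the reversals, which accounts for the $2E$ in (3).

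**Corollary 3.6 (A.6).** *For all $m\ge2$ and $E\ge0$,*
$$1+4\lfloor m/2\rfloor\sinh^2E\ \le\ R_m(E)\ \le\ \min\big\{(1+\sqrt{2m}\,\sinh E)^2,\ m\cosh2E\big\}.$$

The dependence on $m$ is caused by the floor. The asset with the largest prediction returns at least $e^{-2\epsilon_i}\max_jx_j(i)$. An unconstrained investor who always holds it therefore has loss factor at most $e^{2E}$.

*Remark 3.7.* The maximizers in step 2 are unchanged when $y(i)$ is replaced by a positive vector $\alpha y(i)+\beta\mathbf 1$ with $\alpha>0$. The upper bound therefore remains valid when each $\epsilon_i$ is replaced by its infimum over these vectors. In particular, SOP earns the envelope under the consistent predictions of [1], so it is also maximal-optimal in their sense. The lower bound extends to the expected wealth of randomized GM-robust policies: their expected positions define a deterministic GM-robust policy with that wealth.

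The same policy is close to optimal under every other norm.

**Proposition 3.8 (A.7).** *Replace $\|\cdot\|_\infty$ in Definition 2.3 by any norm on $\{v:\langle v\rangle=0\}$. Then $\mathcal R_{\rm SOP}(E)\le\mathcal R_A(2E)$ for every GM-robust policy $A$ and every $E\ge0$.*

## 4 Greedy portfolio with prediction errors

MOP risks its entire surplus on every nonconstant prediction, however far it trails the envelope. A two-period cycle shows the consequence.

Let $m$ be even and let $r>0$ be small. Starting at the floor, a correctly predicted spike raises MOP's relative wealth to $\cosh r$. It raises the envelope's level by about $\sqrt{m-1}\,r$. The next prediction slightly favors half of the assets, so MOP takes position $e^r$ in these and $e^{-r}$ in the others. The realized returns are $e^{-r}$ and $e^r$, respectively. MOP is back at the floor after an error of about $r$. The envelope keeps its gain and adds to it. Repeating this cycle is asymptotically the worst case.

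**Theorem 4.1 (A.8).** *Let $m\ge2$ and $E\ge0$. Then $\mathcal R_{\rm MOP}(E)=e^{\Lambda(E)}$, where*
$$\int_0^{\Lambda(E)}\frac{d\tau}{\gamma_0+\gamma(\tau)}=E.\tag{4}$$
*Moreover:*

1. *$\Lambda(E)\ge(1+\gamma_0)E$, and $\Lambda(E)/E\to1+\gamma_0$ as $E\to\infty$.*
2. *If $m\ge3$ and $E>0$, then $\mathcal R_{\rm MOP}(E)>R_m(E)$.*
3. *For every $E>0$, some input with total error at most $E$ has*
$$S_n^{\rm MOP}=S_n^{\rm GM}\qquad\text{and}\qquad S_n^{\rm SOP}\ge m^{-2}e^{(\gamma_0-1)E}\,S_n^{\rm GM}.$$

As functions of $E$, the two logarithmic loss factors solve
$$\lambda'=2\gamma(\lambda)\quad\text{for SOP},\qquad \lambda'=\gamma_0+\gamma(\lambda)\quad\text{for MOP}.$$
Both start with slope $2\gamma_0$, which is of order $\sqrt m$. The slope of SOP falls to $2$, while that of MOP stays of order $\sqrt m$.

## 5 Numerical results

Table 1 evaluates (3) and the first bound of Theorem 4.1. The entries are worst-case factors and involve no market data.

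**Table 1: Loss factors, rounded.**

| $m$ | $R_m(0.05)$ | $R_m(0.5)$ | $R_m(1)$ | Lower bound on $\mathcal R_{\rm MOP}(1)$ |
|---|---|---|---|---|
| 2 | 1.11 | 2.72 | 7.39 | 7.39 |
| 10 | 1.33 | 8.32 | 31.5 | 54.6 |
| 100 | 2.35 | 59.3 | 283 | $5.7\times10^4$ |
| 500 | 5.14 | 278 | 1389 | $1.4\times10^{10}$ |

With 500 assets, a total error of $0.05$ over the whole horizon can cost any GM-robust policy four fifths of the envelope.

## 6 Conclusion

In frictionless OPS with a GM floor, one policy has both maximal consistency and minimax smoothness at every level of total $\ell_\infty$ error. The best possible guarantee nevertheless deteriorates with the number of assets. Our optimality statement is a worst case over inputs and horizons, and it does not say that SOP is best on each input. We do not determine the exact factor for a fixed horizon or under transaction costs.

## A Technical Appendix

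Throughout, $\tau_i=L(W_i)$, $\tau_i^*=L(W_i^*)$ and $E_i=\sum_{t\le i}\epsilon_t$. We fix a vector $d$ with $\lfloor m/2\rfloor$ entries equal to $1$, the same number equal to $-1$, and one zero entry if $m$ is odd. Its fraction of zero entries is $\nu$.

### A.1 Proof of Lemma 3.1

Suppose $h_j=e^t$ with $t>\tau$. The other coordinates have product at least $e^{-t}$, so AM–GM gives $\langle h\rangle\ge M(t)>M(\tau)$. This is a contradiction.

With $\langle h\rangle$ fixed, $\langle h\,s(c)\rangle$ is a nondecreasing function of $h_1$ alone. It is therefore maximized by $h=s(\tau)$, with value $M(\tau+c)$.

Finally,
$$M'(t)=\frac{e^t-e^{-t/(m-1)}}m\le M(t),$$
and $M(t)\sim e^t/m$ as $t\to\infty$. These give the last two claims. ∎

### A.2 Proof of Lemma 3.2

Let $a_1=e^{\tau^*}$ and $a_2=e^{-\tau^*/(m-1)}$ be the two values in $s(\tau^*)$. By Lemma 3.1, every $g_j$ lies in $(0,a_1]$.

*Step 1: an extremal property of the spike.* We claim that if $\ell(t)=\ell_0+\ell_1t$ is positive on $[0,a_1]$, then
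$$G(\ell(g))\ge G(\ell(s(\tau^*))).\tag{5}$$
The function $\psi(t)=(\ell_1t/\ell(t))^2$ is nondecreasing on $(0,a_1]$, since $(t/\ell(t))'=\ell_0/\ell(t)^2>0$. Let $c_2\ge0$ be its average over $[a_2,a_1]$ with weight $(a_1-t)/t^2$. Then $c_2=\psi(t_0)$ for some $t_0\in[a_2,a_1]$.

Choose $c_0,c_1$ so that
$$f(t)=\log\ell(t)-c_0-c_1t-c_2\log t$$
satisfies $f(a_2)=f'(a_2)=0$. We have $f''(t)=(c_2-\psi(t))/t^2$. Taylor's formula and the choice of $c_2$ give
$$f(a_1)=\int_{a_2}^{a_1}(a_1-t)f''(t)\,dt=0.$$
On $(0,t_0]$, the function $f$ is convex with a double zero at $a_2$, so it is nonnegative. On $[t_0,a_1]$, it is concave with nonnegative endpoint values, so it is nonnegative there too. Averaging over coordinates gives
$$\log G(\ell(g))\ge c_0+c_1\langle g\rangle+c_2\log G(g)\ge c_0+c_1M(\tau^*).$$
Both inequalities are equalities for $g=s(\tau^*)$. This proves (5).

*Step 2: feasibility.* For any real $\rho<\tau^*$, let $\phi_\rho$ be the affine function with $\phi_\rho(s(\tau^*))=s(\rho)$. Its slope is $M'(\rho)/M'(\tau^*)$, and it maps $M(\tau^*)$ to $M(\rho)$. Also,
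$$\phi_\rho(a_1)=e^\rho>0,\qquad \phi_\rho(0)=\frac{a_1e^{-\rho/(m-1)}-a_2e^\rho}{a_1-a_2}>0.$$
Hence $\phi_\rho(g)$ is positive, and (5) gives
$$G(\phi_\rho(g))\ge1.\tag{6}$$
The position in (1) is $h=\phi_\tau(g)$, so $h\in H(M(\tau))$.

*Step 3: the gap does not grow.* Put $\Delta=L(\langle g\tilde x\rangle)-\tau^*$, so that $\langle g\tilde x\rangle=M(\tau^*+\Delta)$. We must show that $L(\langle h\tilde x\rangle)\ge\tau+\Delta$. Levels are nonnegative, so we may assume $\tau+\Delta>0$. Then $-\Delta<\tau^*$.

Write $\phi_{-\Delta}(t)=p_0+p_1t$, where $p_0>0$. By AM–GM and (6),
$$p_0\langle\tilde x\rangle+p_1M(\tau^*+\Delta)=\langle\phi_{-\Delta}(g)\,\tilde x\rangle\ge1.$$
On the other hand,
$$p_0M(\Delta)+p_1M(\tau^*+\Delta)=\langle s(-\Delta)s(\Delta)\rangle=1.$$
It follows that $\langle\tilde x\rangle\ge M(\Delta)$. Now write $\phi_\tau(t)=q_0+q_1t$, where $q_0>0$. Then
$$\langle h\tilde x\rangle\ge q_0M(\Delta)+q_1M(\tau^*+\Delta)=\langle s(\tau)s(\Delta)\rangle=M(\tau+\Delta).\qquad∎$$

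### A.3 Proof of Lemma 3.3

*Monotonicity.* Let $0<\tau<\tau^*$, and let $g,v$ attain $V(\tau^*)$. The position (1) satisfies $\langle hv\rangle=M'(\tau)V(\tau^*)/M'(\tau^*)$. Hence $\gamma(\tau)\ge\gamma(\tau^*)$.

*Explicit form.* Let $\mu$ be a median of the coordinates of $h$. Every admissible $v$ satisfies
$$\langle hv\rangle=\langle(h-\mu\mathbf 1)v\rangle\le\langle|h-\mu\mathbf 1|\rangle,$$
with equality for some permutation of $d$. The safe sets are permutation invariant, and $-d$ is a permutation of $d$. Therefore
$$V(\tau)=\max_{h\in H(M(\tau))}\langle hd\rangle=\max_{h\in H(M(\tau))}\langle -hd\rangle.\tag{7}$$

For $r>0$, put
$$h_r=\frac{(\cosh r)^{\nu-1}}{\mathbf 1-d\tanh r}.$$
Since $G(\mathbf 1-d\tanh r)=(\cosh r)^{\nu-1}$, we have $G(h_r)=1$. If $G(h)\ge1$, AM–GM gives
$$\langle h\rangle-\langle hd\rangle\tanh r\ge(\cosh r)^{\nu-1},$$
with equality only for $h=h_r$. So $h_r$ is the unique maximizer of $\langle hd\rangle$ on $H(\langle h_r\rangle)$. Direct calculation gives
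$$w(r):=\langle h_r\rangle=(\cosh r)^{1+\nu}(1-\nu\tanh^2r),$$
$$\langle h_rd\rangle=(1-\nu)(\cosh r)^{\nu}\sinh r,\qquad w'(r)=(1+\nu\tanh^2r)\,\langle h_rd\rangle.$$
Thus $w$ increases from $1$ to $\infty$ with positive derivative. In particular, $V$ and $\gamma$ are real analytic on $(0,\infty)$.

*Limits.* As $r,\tau\to0$,
$$w(r)-1\sim\frac{(1-\nu)r^2}2,\quad \langle h_rd\rangle\sim(1-\nu)r,\quad M(\tau)-1\sim\frac{\tau^2}{2(m-1)},\quad M'(\tau)\sim\frac{\tau}{m-1}.$$
Consequently,
$$L(w(r))\sim\gamma_0r\qquad\text{and}\qquad\gamma(\tau)\to\gamma_0.\tag{8}$$
Taking $h=s(\tau)$ and $v=(1,-1,0,\dots,0)$ shows that $V\ge M'$. Also $V\le M$, so $\gamma\to1$ at infinity. For $m\ge3$ we have $\gamma_0>1$. Then $\gamma$ is analytic, nonincreasing and nonconstant, and hence strictly decreasing.

*The function $T$.* Its stated monotonicity, concavity and Lipschitz bound follow from $T'=\gamma\circ T$. Since
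$$(Z\circ L)'(W)=\frac1{V(L(W))}\qquad(W>1),\tag{9}$$
the derivative of $Z(L(w(r)))$ is $1+\nu\tanh^2r$. Integrating gives $Z(L(w(r)))=r+\nu(r-\tanh r)$. By (2), $M\circ T=C_m$. ∎

We record two consequences. First, for $t,\lambda,u\ge0$,
$$T(Z(t)+u)-(t-\lambda)_+\le T(Z(\lambda)+u).\tag{10}$$
For $t\le\lambda$ this is monotonicity. For $t>\lambda$ it says that the increments of the concave function $T$ are nonincreasing.

Second, Taylor expansion of $L$ gives
$$L\big(M(\tau)+uV(\tau)\big)=\tau+u\gamma(\tau)+O(u^2)\qquad(u\downarrow0),\tag{11}$$
uniformly for $\tau$ in any compact subset of $(0,\infty)$.

### A.4 Proof of Lemma 3.4

Let $v=\log\tilde x-\log\tilde y$, which has mean zero. We may assume $v\ne0$. For $t\in[0,1]$, put $p_t=h\tilde ye^{tv}$ and $F(t)=\langle p_t\rangle$.

Since $G(p_t)\ge1$, we have $F(t)\ge1$ and $p_t\in H(F(t))$. The function $F$ is strictly convex, so it equals $1$ at no more than one point. At every other point,
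$$|F'(t)|=|\langle p_tv\rangle|\le\|v\|_\infty V(L(F(t))).$$
By (9), the continuous function $Z\circ L\circ F$ is $\|v\|_\infty$-Lipschitz. Compare $t=0$ with $t=1$. ∎

### A.5 Proof of Theorem 3.5

The two descriptions of $R_m(E)$ agree because $M\circ T=C_m$.

**Robustness.** Suppose $1\le W_{i-1}\le W_{i-1}^*$. Lemma 3.2 shows that SOP chooses a position in $H(W_{i-1})$. It follows that $1\le W_i\le W_i^*$, and the claim holds by induction.

**Smoothness.** We prove by induction that
$$\tau_i^*-\tau_i\le T(2E_i).\tag{12}$$
Both sides vanish for $i=0$. In period $i$, let $g$ and $g^*$ be the maximizers over $H(W_{i-1}^*)$ for $y=y(i)$ and $x=x(i)$, respectively. Put $t=L(\langle g\tilde x\rangle)$. Lemma 3.4, the optimality of $g$, and Lemma 3.4 again give
$$Z(\tau_i^*)\le Z(L(\langle g^*\tilde y\rangle))+\epsilon_i\le Z(L(\langle g\tilde y\rangle))+\epsilon_i\le Z(t)+2\epsilon_i.$$
Lemma 3.2 and the induction hypothesis give $\tau_i\ge(t-T(2E_{i-1}))_+$. Applying (10) with $\lambda=T(2E_{i-1})$ and $u=2\epsilon_i$ proves (12). By Lemma 3.1, $W_n^*/W_n\le e^{T(2E_n)}$.

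**Lower bound.** The claim is immediate for $E=0$, so let $E>0$. Fix $\eta\in(0,1)$, an integer $k\ge1$ and a real $c>0$. Let $N$ be large and put $\delta=(1-\eta)E/N$. All $o(1)$ terms below refer to $N\to\infty$.

Let $\xi_2,\dots,\xi_{N+1}$ be independent, each equal to $1$ with probability $k/(k+1)$ and to $-k$ otherwise. Then
$$\mathbb E\,\xi_i=0,\qquad \mathbb E|\xi_i-1|=1,\qquad \mathbb E|\xi_i|=\frac{2k}{k+1}.$$
Run $A$ with horizon $2N+1$ on the following input.

- In period $1$, use $x=y=s(\eta)$.
- In periods $i=2,\dots,N+1$, use $y(i)=e^{\delta d}$ and $x(i)=e^{\xi_i\delta d}$.
- In the last $N$ periods, use $x=y=s(c/N)$.

All these vectors have geometric mean $1$. The total error is $\delta\sum_i|\xi_i-1|$. The first position is forced to be uniform, so $\tau_1=\tau_1^*=\eta$.

*(i) The policy gains almost nothing in the random periods.* If $k\delta\le1$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb E\,x_j(i)\le1+k^2\delta^2$. The position $h(i)$ is independent of $\xi_i$. Hence
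$$\mathbb E\,W_{N+1}\le M(\eta)(1+k^2\delta^2)^N=M(\eta)+o(1).\tag{13}$$

*(ii) The envelope gains in every random period.* By $e^t\ge1+t$ and (7),
$$W_i^*\ge W_{i-1}^*+\delta|\xi_i|\,V(\tau_{i-1}^*).$$
The envelope's level never decreases and is at least $\eta$. By (11), each random period that starts with $Z(\tau_{i-1}^*)\le2E$ raises $Z(\tau^*)$ by at least $(1-o(1))\delta|\xi_i|$. The $o(1)$ term is uniform over periods and outcomes. Therefore
$$Z(\tau_{N+1}^*)\ge\min\Big\{2E,\ (1-o(1))\,\delta\sum_i|\xi_i|\Big\}.\tag{14}$$

*(iii) One outcome has all the required properties.* By the weak law of large numbers, the event
$$\sum_i|\xi_i-1|\le\frac N{1-\eta}\qquad\text{and}\qquad\sum_i|\xi_i|\ge(1-\eta)\frac{2kN}{k+1}$$
has probability $1-o(1)$. Wealth is nonnegative, so by (13) some outcome in this event has $W_{N+1}\le M(\eta)+o(1)$. Fix that outcome. Its total error is at most $E$, and by (14),
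$$\tau_{N+1}\le\eta+o(1),\qquad \tau_{N+1}^*\ge\bar\tau-o(1),\qquad\text{where }\ \bar\tau=T\Big((1-\eta)^2\frac{2kE}{k+1}\Big).$$

*(iv) The last periods turn the gap into a loss.* By Lemma 3.1, they raise the envelope's level by exactly $c$ and the policy's level by at most $c$. Letting $N\to\infty$ gives
$$\mathcal R_A(E)\ge\frac{M(\bar\tau+c)}{M(\eta+c)}.$$
Let $c\to\infty$, and then $k\to\infty$ and $\eta\to0$. We obtain $\mathcal R_A(E)\ge e^{T(2E)}$.

For small $\eta$ and large $N$, all vectors in the input lie in any prescribed neighborhood of $\mathbf 1$. ∎

### A.6 Proof of Corollary 3.6

We first show that
$$1+(1-\nu)(\cosh z-1)\le C_m(z)\le\cosh z.\tag{15}$$
The left side equals $\langle e^{zd}\rangle$. So the first inequality is Lemma 3.4 with $h=y=\mathbf 1$ and $x=e^{zd}$.

For the second, weighted AM–GM with weights $(1\pm d_j)/m$ gives
$$\langle h(\mathbf 1+d)\rangle\,\langle h(\mathbf 1-d)\rangle\ge G(h)^2.$$
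By (7), $V^2\le M^2-1$. Since $C_m'=V\circ T$, the derivative of $\operatorname{arcosh}C_m(z)$ is at most $1$ for $z>0$. This proves (15).

Write $R=R_m(E)$ and $C=C_m(2E)$. Equation (3) gives $1+m(C-1)\le R\le mC$. Using $\log R\le2(\sqrt R-1)$ and $e^{-t}\ge1-t$, it also gives
$$(\sqrt R-1)^2\le R-1-\log R\le m(C-1).$$
Substitute (15), $\cosh2E-1=2\sinh^2E$ and $m(1-\nu)=2\lfloor m/2\rfloor$. ∎

### A.7 Proof of Proposition 3.8

Define $V,\gamma,Z,T$ using the new norm. By equivalence of norms and Lemma 3.3, $\gamma$ lies between two positive constants. The first paragraph of A.3 still shows that it is nonincreasing. The function $V$ is nondecreasing, since adding a positive constant to all coordinates of $h$ preserves safety and the value of $\langle hv\rangle$. As $V=\gamma M'$, these two monotonicity properties force $\gamma$ to be continuous.

Thus (9)–(11), the proof of Lemma 3.4 and the smoothness proof in A.5 all apply. They give $\mathcal R_{\rm SOP}(E)\le e^{T(2E)}$.

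In the lower bound of A.5, replace $d$ in period $i$ by a unit vector $v$ attaining $V(\tau_{i-1}^*)$. This vector is determined by the past, and its coordinates are bounded by a constant depending only on the norm. The error calculation and the bound $\mathbb E\,W_{N+1}\le M(\eta)+o(1)$ are therefore unchanged.

As long as $Z(\tau^*)\le E$, each period with $\xi_i=1$ raises it by at least $(1-o(1))\delta$. The other periods do not lower it. With probability $1-o(1)$, at least $(1-\eta)kN/(k+1)$ periods have $\xi_i=1$. Steps (iii) and (iv) now give $\mathcal R_A(E)\ge e^{T(E)}$. Apply this bound at $2E$. ∎

### A.8 Proof of Theorem 4.1

Let $Y(\tau)=\int_0^\tau(\gamma_0+\gamma(t))^{-1}dt$. Then $\Lambda=Y^{-1}$ and $\Lambda'=\gamma_0+\gamma(\Lambda)$.

**Upper bound.** We show by induction that MOP satisfies $\tau_i^*-\tau_i\le\Lambda(E_i)$. This holds for $i=0$.

In period $i$, let $g^*$ be the envelope's position and $h$ be MOP's position. Put $t=L(\langle g^*\tilde y(i)\rangle)$. Apply Lemma 3.2 to $g^*$ with return $y(i)$. MOP does at least as well on $y(i)$ as the shrunken position, so
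$$L(\langle h\tilde y(i)\rangle)\ge t-\Lambda(E_{i-1}).$$
Put $\lambda=\Lambda(E_{i-1})+\gamma_0\epsilon_i$. Lemma 3.4 and the Lipschitz bound on $T$ give
$$\tau_i\ge(t-\lambda)_+,\qquad \tau_i^*\le T(Z(t)+\epsilon_i).$$
By (10), $\tau_i^*-\tau_i\le T(Z(\lambda)+\epsilon_i)$.

To bound the right side, define
$$\mu(u)=\Lambda(E_{i-1}+u)+\gamma_0(\epsilon_i-u),\qquad 0\le u\le\epsilon_i.$$
Then $\mu(0)=\lambda$ and $\mu(\epsilon_i)=\Lambda(E_i)$. Since $\gamma$ is nonincreasing,
$$\mu'(u)=\gamma(\Lambda(E_{i-1}+u))\ge\gamma(\mu(u)).$$
Hence $(Z\circ\mu)'\ge1$, and so $T(Z(\lambda)+\epsilon_i)\le\Lambda(E_i)$. This closes the induction. Lemma 3.1 gives $\mathcal R_{\rm MOP}(E)\le e^{\Lambda(E)}$.

**Lower bound.** Let $E>0$. For small $r>0$, put $\theta=L(\langle h_r\rangle)$. By (8), $\theta=\gamma_0r+o(r)$. Consider the following cycle.

- In its first period, $x=y=s(\theta)$.
- In its second period, $y=\mathbf 1+r^2d$ and $x=1/h_r=(\cosh r)^{1-\nu}(\mathbf 1-d\tanh r)$.

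The error of one cycle is $e_r=r+O(r^2)$. Run $\lfloor E/e_r\rfloor$ cycles.

Suppose MOP starts a cycle at level $0$. It reaches level $\theta$ in the first period. In the second it must choose $h_r$, by the uniqueness shown in A.3. Its relative wealth becomes $\langle h_r/h_r\rangle=1$. Thus MOP ends every cycle at level $0$.

The envelope's level rises by $\theta$ in the first period. By (7), the second period takes its relative wealth from $W^*$ to at least $W^*+V(L(W^*))\tanh r$.

Fix $0<\eta<\Lambda(E)$. By (11), a cycle starting at level $\tau^*\in[\eta,\Lambda(E)]$ raises that level by at least
$$(\gamma_0+\gamma(\tau^*))\,r-o(r),$$
uniformly as $r\to0$. It therefore raises $Y(\tau^*)$ by at least $r-o(r)$. At most $1+\eta/\theta$ cycles start below $\eta$. If some cycle starts above $\Lambda(E)$, then $Y(\tau^*)>E$ from that point on. In either case, the final level satisfies
$$Y(\tau^*)\ge E-\eta/\gamma_0-o(1).$$
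Since $\eta$ is arbitrary, $\tau^*\ge\Lambda(E)-o(1)$.

Append one correctly predicted return $s(c)$. Letting $c\to\infty$ and then $r\to0$, Lemma 3.1 gives $\mathcal R_{\rm MOP}(E)\ge e^{\Lambda(E)}$.

**The three further claims.** Claim 1 follows from $\gamma\ge1$ and $\gamma(\tau)\to1$.

For $m\ge3$ and $\tau>0$, we have $\gamma(\tau)<\gamma_0$, so $Y(\tau)<Z(\tau)/2$. Hence $\Lambda(E)>T(2E)$ for $E>0$, which is claim 2.

For claim 3, use the cycles without the final spike. MOP ends with exactly the GM wealth. By Theorem 3.5, Corollary 3.6 and $M(\tau)\ge e^\tau/m$,
$$\frac{S_n^{\rm SOP}}{S_n^{\rm GM}}\ge\frac{M(\tau_n^*)}{R_m(E)}\ge\frac{e^{(1+\gamma_0)E-o(1)}}{m^2\cosh2E}.$$
Since $\cosh2E<e^{2E}$ for $E>0$, the right side is at least $m^{-2}e^{(\gamma_0-1)E}$ once $r$ is small enough. ∎
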